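# THE SQUARE ROOT METHOD OF PENALIZED LIKELIHOOD DENSITY ESTIMATION ON THE LINE: A SHARP BOUNDARY FOR UNIQUENESS AND COMPUTATION

Claude

*Autonomous unpublished manuscript*

> Good and Gaskins proposed computing a penalized likelihood density estimate as the square of a function of unrestricted sign. De Montricher, Tapia and Thompson showed that this is correct for a first derivative penalty and can be incorrect for a second derivative penalty, for which they proved uniqueness under sign constraints. We classify the unrestricted problem for all penalties that are nonnegative rational combinations of squared $L^2$ norms of derivatives. If the kernel associated with the penalty is nonnegative, the estimate is unique, is correct, and can be approximated in polynomial time. If the kernel is negative anywhere, then some samples of every large size have two estimates a fixed distance apart, and it is NP-hard to find the estimated probability of a half-line to within a fixed error. For the second penalty of Good and Gaskins, with weights $\alpha,\beta$ and sample size $N$, the boundary is $\alpha^2=4N\beta$. When $\alpha=0$ and $\beta=N/2$, it is NP-hard to tell whether the probability is above $0.54$ or below $0.46$, even for integer observations of absolute value at most $N^2$. These are worst-case results, and nearly optimal values of the penalized likelihood can be attained in polynomial time.

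*Key words and phrases.* Density estimation, penalized likelihood, root density, nonuniqueness, NP-hardness.

## 1. Introduction

Let $x_1,\dots,x_N$ be real observations, and let $H^s$ be the Sobolev space of integer order $s\ge1$ on the line. Given weights $a_1,\dots,a_s\ge0$ with $a_s>0$, put

$$\Psi(\gamma)=\sum_{j=1}^s a_j\int\gamma^{(j)}(t)^2\,dt,\qquad \psi(\xi)=\sum_{j=1}^s a_j\xi^{2j}. \tag{1.1}$$

The square root method of Good and Gaskins (1971) leads to the problem

$$\text{maximize}\quad \prod_{i=1}^N\gamma(x_i)^2\,e^{-N\Psi(\gamma)};\quad\text{subject to}\quad \gamma\in H^s,\quad \int\gamma^2=1. \tag{1.2}$$

We call the square of any solution a *root estimate*. Adding the constraint $\gamma\ge0$ defines the maximum penalized likelihood estimate. The second penalty of Good and Gaskins is the case $s=2$, $a_1=\alpha/N$, $a_2=\beta/N$.

De Montricher, Tapia and Thompson (1975), cited below as MTT, proved that for $s=1$ the two estimates are unique and equal. For $s=2$, where (1.2) is their problem (4.3), they showed that the two can differ. They also proved uniqueness when $\gamma$ is required to be nonnegative at the observations. (Their Proposition 4.3 is printed as a uniqueness statement for their problem (4.3), but its proof treats this constrained problem.) It remains to ask whether the root estimate itself is unique, whether it can be computed, and how far the result for $s=1$ extends.

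The answers depend only on the sign of the *kernel* $K_1$ of the penalty, where

$$K_\lambda(t)=\frac1{2\pi}\int\frac{e^{it\xi}}{\lambda+\psi(\xi)}\,d\xi,\qquad\lambda>0. \tag{1.3}$$

**LEMMA 1.1.** *For $s=2$ we have $K_1\ge0$ if and only if $a_1^2\ge4a_2$, that is, $\alpha^2\ge4N\beta$. For any $s$, if $a_1=0$ then $K_1$ takes a negative value.*

PROOF. Let $s=2$. If $a_1^2\ge4a_2$, then $1+\psi=(1+b_1\xi^2)(1+b_2\xi^2)$ with $b_1,b_2>0$, so $K_1$ is a convolution of two Laplace densities. Otherwise the zeros of $1+\psi$ lie off both axes, and $K_1$ is a damped sinusoid on $t>0$. The last assertion follows from $\int K_1=1$ and $\int t^2K_1=2a_1$. ∎

Section 2 treats a prescribed pattern of signs. Section 3 shows that the conclusions of MTT for $s=1$ on uniqueness and correctness hold whenever $K_1\ge0$.

Sections 4 and 5 show that they hold in no other case. If $K_1$ takes a negative value, root estimates can be nonunique, and approximating them is NP-hard. By Lemma 1.1 this includes every penalty whose kernel has vanishing second moment. Section 6 proves, for $\alpha=0$ and $\beta=N/2$, that the problem remains NP-hard for small integer data. The difficulty therefore does not come from recording observations to many digits.

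The hard samples consist of widely separated clusters. Many clusters admit two equally good fits, which use different amounts of probability. The constraint $\int\gamma^2=1$ then forces the clusters to solve a subset sum problem together.

We make no claim about typical random samples. Also, the competing fits in our examples have extremely close penalized likelihoods. Proposition 3.1 explains why: the optimal value can always be approached within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. What is hard to approximate is the estimate.

We end this section with earlier work. Klonias (1984) studied general penalties on the root density, and Eggermont and LaRiccia (1999) obtained rates of convergence for $s=1$. Agarwal, Chen and Sarma (2015) observed that the analogous band-limited problem has one local maximum for each pattern of signs. They selected a pattern heuristically, by a binary quadratic program. Kozdoba, Perets and Mannor (2023), working without the integral constraint, noted the lack of convexity and the advantage of nonnegative kernels. Meiburg (2021) proved that maximizing a product of squared moduli of linear forms on a sphere is NP-hard when the forms may be chosen freely. In (1.2) the forms are evaluations at points of the line, in one fixed Hilbert space, and we know of no earlier hardness result for that case. Encoding subset sum by two-valued choices and one linear constraint is a standard device in nonconvex programming; see Sahni (1974). The work here lies in producing such choices from the data alone.

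## 2. Sign patterns

Write $\|\cdot\|$ for the $L^2$ norm. With $u=N^{1/2}\gamma$, problem (1.2) becomes

$$\text{maximize}\quad J(u)=\sum_i\log u(x_i)^2-\Psi(u);\quad\text{subject to}\quad u\in H^s,\quad\|u\|^2=N. \tag{2.1}$$

Let $V$ be the supremum in (2.1). For $\lambda>0$ put

$$\|u\|_\lambda^2=\Psi(u)+\lambda\|u\|^2,\qquad J_\lambda(u)=J(u)-\lambda\|u\|^2 .$$

The norm $\|\cdot\|_\lambda$ is equivalent to that of $H^s$, and its reproducing kernel is $K(x-y)$, where $K=K_\lambda$. The $L^2$ inner product of $K(\cdot-x)$ and $K(\cdot-y)$ is $M(x-y)$, where $M=K*K=-\partial_\lambda K$. We use three facts.

**(K1)** For $t\ge0$, the path in (1.3) may be replaced by a circle in the upper half-plane that surrounds the poles there. Hence $K$ and $M$ are analytic in $t>0$, $\lambda$ and the weights. They decay exponentially in $t$, locally uniformly in the other variables. The trapezoidal rule on the circle computes them for bounded $t$ in time polynomial in the number of digits required.

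**(K2)** $M$ is of class $C^{2s}$. The function $K$ is not of class $C^{2s}$ near $0$, because $(\lambda+\psi(-i\,d/dt))K$ is the Dirac mass.

**(K3)** $K_\lambda(t)\to\infty$ as $\lambda\downarrow0$, locally uniformly in $t$, because $1/\psi$ is not integrable at $0$.

A *pattern* $\sigma$ assigns a sign to each observation, with equal observations receiving equal signs.

**LEMMA 2.1.** *For a sample $x_1,\dots,x_p$, the functional $J_\lambda$ has a unique maximizer $u_\sigma$ among the functions with pattern $\sigma$. It is the only function with that pattern satisfying*

$$u_\sigma=\sum_i c_iK(\cdot-x_i),\qquad c_i=1/u_\sigma(x_i). \tag{2.2}$$

*Define its value by $F_\sigma=J_\lambda(u_\sigma)$ and its mass by $m_\sigma=\|u_\sigma\|^2$. These are analytic in $\lambda$, the weights and the positions of the distinct observations, and*

$$\|u_\sigma\|_\lambda^2=p,\qquad F_\sigma=-\sum_i\log c_i^2-p,\qquad m_\sigma=-\partial_\lambda F_\sigma .$$

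*Moreover, for arbitrary coefficients $c_i$, if $U=\sum c_iK(\cdot-x_i)$ and $c_iu(x_i)>0$ for all $i$, then*

$$J_\lambda(u)\le-\sum_i\log c_i^2-2p+\|U\|_\lambda^2-\|u-U\|_\lambda^2. \tag{2.3}$$

PROOF. As in Proposition 2.1 of MTT, a maximizer exists because $J_\lambda$ is weakly upper semicontinuous and tends to $-\infty$ as $\|u\|_\lambda\to\infty$. The vanishing of its gradient is (2.2), which gives the formulas for the norm and the value.

To obtain (2.3), add the inequalities $\log(c_iu(x_i))\le c_iu(x_i)-1$ and use $\sum c_iu(x_i)=\langle U,u\rangle_\lambda$. By (2.3), any solution of (2.2) is the unique maximizer for its pattern.

The equations $\sum_jK(x_i-x_j)c_j-1/c_i=0$ have a positive definite Jacobian, which gives analyticity. Differentiating the maximum in $\lambda$ gives the formula for the mass. ∎

A single observation has mass $\mu=M(0)/K(0)$. For two observations at distance $e$, with equal or opposite signs, (2.2) gives

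$$F_\pm=2\log(K(0)\pm K(e))-2,\qquad m_\pm=2\,\frac{M(0)\pm M(e)}{K(0)\pm K(e)}. \tag{2.4}$$

In a sample of any fixed size $p$, suppose that two observations at distance $e$ receive opposite signs. Then $u_\sigma$ vanishes between them, so its square at either one is at most $e\|u_\sigma'\|^2$. Hence

$$F_\sigma\le\log e+O(1). \tag{2.5}$$

## 3. Nonnegative kernels

In statements about computation, the observations are rational numbers, listed one by one in binary. The first proposition needs no assumption on the sign of the kernel.

**PROPOSITION 3.1.** *Fix rational weights. Given a sample and $0<\varepsilon<1$, one can compute a spline $u$ with $\|u\|^2\le N$ and $V-\varepsilon\le J(u)\le V$, in time polynomial in the input length and $1/\varepsilon$. The same holds if positivity at the observations is required both of $u$ and in the definition of $V$.*

PROOF. Missing mass can be supplied by a wide, remote bump at arbitrarily small cost. Thus $J\le V$ whenever $\|u\|^2\le N$. Below, $P$ denotes various bounds of the form $C(N/\varepsilon)^C$.

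Choose $\chi\ge0$ equal to $1$ at the observations, with $\|\chi\|\ge1$ and $\|\chi\|_{H^s}^2\le CN$. Normalizing $\chi$ shows that $V\ge-CN^2$. Take a feasible function within $\varepsilon/8$ of the supremum and multiply it by $1-\varepsilon/(32N)$. The result $u$ satisfies $J(u)\ge V-\varepsilon/4$ and $\|u\|^2\le N-\varepsilon/32$. Since $\sup u^2\le C(N+\Psi(u))$, it also satisfies $\|u\|_{H^s}\le P$. Hence there is $t_0\ge1/P$ such that, for $|t|\le t_0$,

$$\|u+t\chi\|^2\le N-\varepsilon/64,\qquad|\Psi(u+t\chi)-\Psi(u)|\le\varepsilon/8 .$$

We may assume that $|u(x_i)|\ge1/P$ for all $i$. In the positive case, replace $u$ by $u+t_0\chi$. In the unrestricted case, $J(u+t\chi)\le V$ shows that $\prod_i(1+t/u(x_i))$ is bounded by $2$ in absolute value on $[-t_0,t_0]$. By Markov's inequality for polynomials, its derivative is bounded there by $2N^2/t_0$. It therefore has no zero with $|t|<t_0/(2N^2)$, as required.

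Now modify $u$ in four steps.

1. Convolve with a smooth probability density of width $1/P$. This increases neither $\Psi$ nor the mass, and gives $\|u\|_{H^{s+1}}\le P$.
2. Multiply by a cutoff with values in $[0,1]$ that equals $1$ at the observations, vanishes beyond distance $P$ from them, and has derivatives of size $1/P$.
3. Pass to a local spline approximant of degree $s$ with uniform mesh $b=1/P$. The $H^s$ error is at most $Cb\|u\|_{H^{s+1}}$ (Schumaker (1981), Chapter 6).
4. Round the B-spline coefficients to multiples of $1/P$.

If the successive bounds $P$ are large enough, these steps preserve the pattern and the inequality $\|u\|^2\le N$, and they lower $J$ by at most $\varepsilon/4$.

It therefore suffices to search among splines with at most $P$ specified coefficients, each taken from a list of $P$ numbers. Both $J$ and the mass are sums over mesh cells of terms involving $s+1$ consecutive coefficients. The cell masses have a common denominator at most $P$. Dynamic programming from left to right, recording the last $s$ coefficients and the accumulated mass, finds the best such spline to within $\varepsilon/4$. ∎

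**THEOREM 3.1.** *Suppose that $K_1\ge0$. For every sample, problem (2.1) has exactly two solutions $\pm u_+$, and $u_+>0$ everywhere. The root estimate is thus unique and equals the maximum penalized likelihood estimate. For fixed rational weights it can be approximated within $\varepsilon$ in $L^1$, in time polynomial in the input length and $1/\varepsilon$.*

PROOF. By analyticity $K_1>0$ almost everywhere. So for $0<\lambda<1$,

$$K_\lambda=\sum_{j\ge0}(1-\lambda)^jK_1^{*(j+1)}>0 .$$

Solutions of $(\lambda+\psi(-i\,d/dt))y=0$ satisfy $|y(0)|\le C\int_0^1|y|$, uniformly in $0\le\lambda\le1$, by compactness. Consequently, for $t\ge0$,

$$M(t)\ge\int_0^1K(r)K(t+r)\,dr\ge C^{-1}K(t)\min_{[0,1]}K .$$

By (K3) there is $\lambda_0\in(0,1)$, depending only on the weights, at which $M\ge2K$.

Consider the all-positive pattern. Its coefficients are positive and satisfy $\sum c_ic_jK(x_i-x_j)=N$. Its mass is therefore at least $2N$ at $\lambda_0$. At $\lambda=1$ its mass is less than $N$. Fix $\lambda\in(\lambda_0,1)$ at which the mass is $N$, and let $u_+$ be the maximizer. By (2.2), $u_+>0$.

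Let $u$ have pattern $\sigma$ and $\|u\|^2\le N$. Applying (2.3) with coefficients $\sigma_ic_i$ gives

$$J(u)\le J(u_+)-\sum_{i,j}(1-\sigma_i\sigma_j)c_ic_jK(x_i-x_j)-\|u-U\|_\lambda^2 .$$

Thus $J(u)<J(u_+)$ unless $u=\pm u_+$. If $\sigma$ is positive, we also get $\lambda_0\|u-u_+\|^2\le V-J(u)$. The last assertion now follows from the positive case of Proposition 3.1. ∎

## 4. Samples made of distant blocks

In this section $\lambda\in(0,1)$ is fixed, the weights range over a fixed compact set on which $a_s>0$, and distinct observations are at least a fixed distance apart. Constants may depend on these choices. The patterns $\sigma$ and $-\sigma$ have the same value and mass, and we count them as one.

A *block* is a finite sample. Its values and masses are computed by Lemma 2.1 as if it were the whole sample. A *switch* is a block with two marked patterns, called states $0$ and $1$. A *filler* is a block with one marked pattern.

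Consider $n$ switches and some fillers, with $N$ observations in all. Let $0<\delta\le1$ and $\eta=\delta^2N^{-3}$. The system is *admissible* if:

**(A1)** the two states of each switch have values differing by at most $\eta$;

**(A2)** each unmarked pattern of a block has value at least $\delta^2$ below the best value for that block.

Form a sample by placing the blocks on the line with gaps at least $R=\lceil C\log(1/\eta)\rceil$, and with the origin at the middle of a gap. Choose $C$ so that $|K|,|M|\le\eta$ beyond $R$ and $\int_{R/2}^\infty K^2\le\eta^2$.

For a vector of states $y\in\{0,1\}^n$, let $r(y)$ be the sum of the masses of all blocks, minus $N$. Put $r_*=\min_y|r(y)|$.

**PROPOSITION 4.1.** *There is a constant $C_0$ with the following property. Suppose that the system is admissible, $N$ is large, and $r_*\le\min(1,N^{1/4}\delta)$. Then every maximizing sequence for (2.1) has a subsequence converging weakly to a solution. Every solution $u$ has a marked pattern on each block, and its states satisfy*

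$$|r(y)|\le C_0(r_*+\delta). \tag{4.1}$$

*Furthermore, $\int_0^\infty u^2$ differs by $O(1)$ from the total mass of the blocks to the right of the origin.*

PROOF. On a block of size $p$, a sum $\phi$ of disjoint bumps interpolates any pattern, with $\|\phi\|_\lambda^2\le Cp$. The coefficients in (2.2) therefore satisfy $\sum|c_i|=\langle u_\sigma,\phi\rangle_\lambda\le Cp$.

Given a pattern $\sigma$ of the whole sample, let $U=\sum c_iK(\cdot-x_i)$ be the sum of the block maximizers with these signs. Let $F(\sigma)$ and $m(\sigma)$ be the sums of their values and masses. Since $\sum|c_i|\le CN$, each of

$$\|U\|_\lambda^2-N,\qquad\|U\|^2-m(\sigma),\qquad\sum_i|c_iU(x_i)-1|$$

is $O(N^2\eta)=O(\delta^2/N)$. By (2.3), every $u$ with pattern $\sigma$ satisfies

$$J_\lambda(u)\le F(\sigma)-\|u-U\|_\lambda^2+O(\delta^2/N).$$

Let $F^*=\max_\sigma F(\sigma)$. Take a marked pattern attaining $r_*$, and put $t^2=N/\|U\|^2=1+O((r_*+\delta)/N)$. Then $tU$ is feasible, and by (A1)

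$$J_\lambda(tU)=F^*+N(\log t^2+1-t^2)+O(\delta^2/N)\ge F^*-C(r_*+\delta)^2/N .$$

On the feasible set $J-J_\lambda$ is constant. Hence any feasible $u$ with $J(u)\ge V-\eta$ satisfies, with its own $\sigma$ and $U$,

$$F^*-F(\sigma)+\|u-U\|_\lambda^2\le C(r_*+\delta)^2/N. \tag{4.2}$$

The right side is less than $\delta^2$ for large $N$, so all patterns are marked by (A2). Also $\|u-U\|\le C(r_*+\delta)N^{-1/2}$ and $\|u\|=N^{1/2}$. This gives (4.1). With the bound on the tail of $K$, it also gives the assertion about $\int_0^\infty u^2$.

It remains to prove existence. By (4.2), a maximizing sequence has a subsequence with a fixed pattern and a weak limit $u$. This limit satisfies $J(u)\ge V$, $\|u\|^2\le N$ and $\|u-U\|_\lambda=O(N^{-1/2})$. Thus $\|u\|^2=N+O(1)$ and $\Psi(u)=(1-\lambda)N+O(1)<\|u\|^2$. It follows that $J(tu)$ is strictly increasing for $1\le t^2\le N/\|u\|^2$. If $\|u\|^2<N$, normalizing $u$ would give a value above $V$. So $u$ is a solution. ∎

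We next choose the masses. The subset sum problem asks, for positive integers $w_1,\dots,w_k,T$ written in binary, whether some of the $w_i$ add up to $T$. It is NP-complete (Karp (1972)).

Let $h>k^2$ and $n=2h$. Consider the following equations in $y\in\{0,1\}^n$:

$$y_i+y_{h+i}=1\quad(i\le h),\qquad y_i=y_h\quad(k<i<h),\qquad\sum_{i\le k}w_iy_i=Ty_h. \tag{4.3}$$

They always have a solution with $y_h=0$. They have one with $y_h=1$ exactly when the subset sum instance is solvable.

Let $E_1(y),E_2(y),\dots$ be the differences between the two sides of these equations. They are bounded in absolute value by $W=T+\sum w_i$. Hence the integer $E(y)=\sum_j(2W+1)^jE_j(y)$ vanishes exactly on the solutions of (4.3). Fix an integer $L\ge2C_0+6$ and define

$$\Lambda(y)=L^2E(y)+L(1-y_h)=\Lambda_0+\sum_{j=1}^n\Lambda_jy_j,\qquad\delta=\Big(n\sum_{j=0}^n|\Lambda_j|\Big)^{-1}.$$

Note that $\log(1/\delta)=O(n\log W)$.

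**PROPOSITION 4.2.** *Let $0\le\theta\le L$, and let $\Delta$ be bounded below by a fixed positive number. Consider an admissible system in which switch $j$ has mass $m_j(z)$ in state $z$. Suppose that*

$$|m_j(1)-m_j(0)-\Delta-\delta\Lambda_j|\le\delta/(2n),\qquad j=1,\dots,n, \tag{4.4}$$

$$|r(0)+h\Delta-\delta(\Lambda_0-\theta)|\le\delta/2. \tag{4.5}$$

*Suppose also that switches $1,\dots,h$ lie to the right of the origin and the others to the left, and that at $y=0$ the total masses on the two sides differ by $o(N)$ as $h\to\infty$.*

*Then for large $h$ Proposition 4.1 applies, and every solution $u$ of (2.1) has states satisfying (4.3), with*

$$\frac1N\int_0^\infty u^2=\frac12+(2y_h-1)\frac{h\Delta}{2N}+o(1). \tag{4.6}$$

*If $\theta=0$, then $y_h=1$ exactly when the instance is solvable. If $\theta=L$, then $y_h=0$.*

PROOF. By (4.4) and (4.5),

$$\Big|r(y)-\Delta\Big(\sum_jy_j-h\Big)-\delta(\Lambda(y)-\theta)\Big|\le\delta .$$

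If $y$ solves (4.3), then $r(y)/\delta$ is within $1$ of $L(1-y_h)-\theta$. In particular $r_*\le(L+1)\delta$, so Proposition 4.1 applies.

If $y$ does not solve (4.3), then $|r(y)|\ge(L^2-2L-1)\delta$. When $\sum y_j=h$ this follows from $|E(y)|\ge1$. Otherwise it follows from $|r(y)|\ge\Delta-O(1/n)$. Since $L^2-2L-1>C_0(L+2)$, such a $y$ is excluded by (4.1).

Now suppose that $\theta=L$, or that $\theta=0$ and the instance is solvable. Then $r_*\le\delta$. The wrong value of $y_h$ would give $|r(y)|\ge(L-1)\delta>2C_0\delta$, and is excluded too. If the instance is not solvable, (4.3) itself forces $y_h=0$.

Finally, by (4.3), the mass on the right exceeds that on the left by $(2y_h-1)h\Delta+O(k\Delta)+o(N)$. The total mass never exceeds $N/\lambda$, so $h\Delta=O(N)$ and $k\Delta=o(N)$. This gives (4.6). ∎

## 5. Kernels that change sign

Suppose that $K_1$ takes a negative value. At $\lambda=1$ we have $M(0)<K(0)$. There is therefore an interval $I=(\lambda_1,1)$ on which $\mu<1$ and $K_\lambda$ changes sign on $t>0$. We construct one kind of switch and two kinds of filler.

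**LEMMA 5.1.** *There is an open subinterval of $I$ carrying an analytic function $d(\lambda)>0$, with $d'\ne0$, such that near its graph*

$$K_\lambda(t)=(t-d(\lambda))^q\,g(\lambda,t).$$

*Here $q$ is odd, and $g$ is analytic and does not vanish.*

PROOF. Let $q$ be the least odd order of a positive zero of any $K_\lambda$ with $\lambda\in I$. Take a small rectangle about such a zero in the $(\lambda,t)$ plane, on which $\partial_t^qK\ne0$ and $K$ has opposite signs at the two extreme values of $t$.

For each $\lambda$ in the rectangle, Rolle's theorem allows at most $q$ zeros, counted with multiplicity. One of them has odd order, hence order at least $q$. So there is exactly one zero $d(\lambda)$, and its order is $q$. It is a simple zero of $\partial_t^{q-1}K$, so $d$ is analytic. Taylor's formula gives the factorization.

If $d$ were constant, analyticity would give $K_\lambda(d)=0$ for all $\lambda>0$, contrary to (K3). Hence $d'\neq0$ on a subinterval. ∎

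Fix a rational $\lambda$ in this subinterval. For $0<e<D$, consider the block of four points

$$\pm(D-e)/2,\qquad\pm(D+e)/2 .$$

Mark the all-positive pattern and the pattern $(-,-,+,+)$. Write $F_\pm$ and $m_\pm$ for their values and masses.

**PROPOSITION 5.1.** *There is a point $(D,e)$ at which $F_+=F_-$, every unmarked pattern has smaller value, $\Delta=|m_+-m_-|$ is a positive rational number, and the map*

$$(D,e)\mapsto(F_+-F_-,\ m_+-m_-) \tag{5.1}$$

*has a nonsingular Jacobian.*

PROOF. By uniqueness, the two maximizers are even and odd respectively. Let $c_1,c_2>0$ be the coefficients at the two positive points, and put

$$G_1^\pm=K(0)\pm K(D-e),\qquad G_2^\pm=K(0)\pm K(D+e),\qquad S_\pm=(G_1^\pm G_2^\pm)^{1/2}.$$

Equations (2.2) become

$$c_j^2G_j^\pm+c_1c_2\big(K(e)\pm K(D)\big)=1,\qquad j=1,2.$$

They imply $c_1^2G_1^\pm=c_2^2G_2^\pm=c_1c_2S_\pm$. Therefore

$$F_\pm=4\log A_\pm-4,\qquad A_\pm=S_\pm+K(e)\pm K(D). \tag{5.2}$$

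*The curve of ties.* The term $K(e)$ cancels from the difference

$$B=A_+-A_-=\frac{2K(0)}{S_++S_-}\big(K(D-e)+K(D+e)\big)+2K(D).$$

So $B$ is analytic in $(\lambda,D,e)$ near $D=d(\lambda)$, $e=0$, and it is even in $e$. Substitute $D=d(\lambda)+ez$. By Lemma 5.1, $B=e^q\tilde B(\lambda,z,e)$, where $\tilde B$ is analytic and

$$\tilde B(\lambda,z,0)=g(\lambda,d(\lambda))\big((z-1)^q+(z+1)^q+2z^q\big).$$

This has a simple zero at $z=0$. At our fixed $\lambda$, the implicit function theorem gives an analytic solution $z(e)$ of $\tilde B=0$ with $z(0)=0$. Since $\tilde B(\lambda,-z,-e)=-\tilde B(\lambda,z,e)$, the function $z(e)$ is odd. Thus $D(e)=d+ez(e)$ is even.

Along the curve $D=D(e)$, the partial derivatives in the original variables are

$$\partial_DB=e^{q-1}\partial_z\tilde B,\qquad\partial_\lambda B=e^{q-1}\big(-d'(\lambda)\,\partial_z\tilde B+O(e)\big).$$

Both are nonzero for small $e>0$.

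*The difference of masses varies along the curve.* There $A_+=A_-$, and Lemma 2.1 and (5.2) give

$$m_+-m_-=\frac{-4\,\partial_\lambda B}{K(e)+\tfrac12(S_++S_-)}. \tag{5.3}$$

Along the curve, both $\partial_\lambda B$ and $S_++S_-$ are even analytic functions of $e$ near $0$. If (5.3) were constant for small $e>0$, the constant would be nonzero. Then $K$ would agree near $0$ with an even analytic function, contrary to (K2).

Hence (5.3) has nonzero derivative on intervals arbitrarily close to $0$. On these intervals (5.1) is nonsingular, because $\partial_DB\ne0$, and we can make $\Delta$ rational.

Finally, $F_\pm$ stays bounded as $e\to0$. Every unmarked pattern gives opposite signs to two points at distance $e$, so its value tends to $-\infty$ by (2.5). ∎

**LEMMA 5.2.** *At the fixed $\lambda$ there exist:*

(i) *a block with rational points and a unique best pattern, whose mass exceeds its size;*

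(ii) *a block of two points with a unique best pattern, whose mass is less than $2$ and has nonzero derivative with respect to the distance between the points.*

PROOF. For (i), take $\chi=1$ on $[0,X]$ with $\|\chi\|_\lambda^2\le\lambda X+C$. Fix $X$ so large that $X>\lambda X+C$. Divide $[0,X]$ into $p$ equal cells and put one point inside each.

Let $u$ be the maximizer for a best pattern. Compare it with $p^{1/2}\chi/\|\chi\|_\lambda$ and use the inequality of the arithmetic and geometric means. This gives $p^{-1}\sum u(x_i)^2\ge p/(\lambda X+C)$. Since $\|u\|_\lambda^2=p$,

$$\|u\|^2\ge\frac Xp\sum_iu(x_i)^2-\frac Xp\int|(u^2)'|\ge\frac{Xp}{\lambda X+C}-C'X .$$

This exceeds $p$ when $p$ is large.

If $\sigma\ne\pm\tau$, there are neighboring points whose signs agree in one pattern and differ in the other. As these points merge, one value stays bounded and the other tends to $-\infty$ by (2.5). So $F_\sigma-F_\tau$ is a nonzero analytic function on the connected set $x_1<\dots<x_p$. Choose rational points in the cells, outside the zero sets of these finitely many functions.

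For (ii), use (2.4). For small $e$ the positive pattern is the unique best one, and $m_+\to2\mu<2$. If $m_+$ were constant, then $M-\mu K$ would be constant near $0$, contrary to (K2). ∎

For a density $f$ write $p(f)=\int_0^\infty f$. We allow the weights to depend on the sample size, so as to cover fixed $\alpha$ and $\beta$.

**THEOREM 5.1.** *Fix $s$. Suppose that the weights used for samples of size $N$ are rational, are computable in time polynomial in $N$, and converge to weights with $a_s>0$ whose kernel $K_1$ takes a negative value. Then there is $\varepsilon>0$ such that the following hold.*

(i) *It is NP-hard to distinguish rational samples for which every root estimate has $p(f)>\frac12+\varepsilon$ from those for which every root estimate has $p(f)<\frac12-\varepsilon$. This is so even under the promise that root estimates exist and one of the two cases holds.*

(ii) *For every large $N$, some real sample of size $N$ has root estimates $f_0,f_1$ with $p(f_0)<\frac12-\varepsilon$ and $p(f_1)>\frac12+\varepsilon$.*

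PROOF. Apply the preceding results to the limiting weights. Call the heavier state of the switch state $1$, and let $\bar m$ be the mean of its two masses. Let the first filler have size $p$ and mass $m'$, and let the pair have mass $m''$.

Since $m'>p$ and $m''<2$, there are positive numbers $\nu_1,\nu_2,\nu_3$ with

$$4\nu_1+p\nu_2+2\nu_3=1=\bar m\nu_1+m'\nu_2+m''\nu_3. \tag{5.4}$$

After a slight change in the distance within the pair, we may take them rational.

On each side of the origin use $h=\lfloor\nu_1N/2\rfloor$ switches, $\lfloor\nu_2N/2\rfloor$ fillers of the first kind and $\lfloor\nu_3N/2\rfloor$ pairs. Add $O(1)$ single points to bring the size to $N$. Given a subset sum instance, we can take $N=O(k^2)$ large enough that $h>k^2$.

The weights converge, and $\delta|\Lambda_j|\le1/n$. So for large $N$, inverting (5.1) gives switches satisfying (A1) and (4.4), with parameters within $o(1)$ of those in Proposition 5.1. By (5.4), condition (4.5) then asks for pairs of common mass $m''+o(1)$. Lemma 5.2(ii) supplies them. Condition (A2) holds by continuity, since $\delta\to0$. At $y=0$ the two sides balance to within $o(N)$.

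Thus Proposition 4.2 applies, with $h\Delta/(2N)\to\nu_1\Delta/4$. Put $\varepsilon=\nu_1\Delta/8$.

To prove (i), take $\theta=0$. We check that the sample can be written down in polynomial time. Each inversion can be done by Newton's iteration, with the Jacobian replaced by a fixed rational approximation. For large $N$ this iteration is a contraction on a fixed ball. The maps are given by (2.4), (5.2) and their $\lambda$-derivatives, so (K1) evaluates them in polynomial time. Only $O(\log(1/\eta))$ digits are needed, and $\log(1/\eta)=O(N\log W)$. This proves (i).

To prove (ii), take a solvable instance and let $\theta$ run from $0$ to $L$. Move only the pairs, continuously, so that (4.5) continues to hold. Let $V_z(\theta)$ be the supremum in (2.1) over the functions that put switch $h$ in state $z$.

On the feasible set, $u(x)^2\le C(N+\Psi(u))$ and $|u(x)-u(x')|^2\le C|x-x'|(N+\Psi(u))$. Hence $\prod u(x_i)^2e^{-\Psi(u)}$ is continuous in the sample, uniformly in $u$. So $V_0$ and $V_1$ are continuous.

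By Proposition 4.2, $\max(V_0,V_1)=V$ throughout, with $V_1=V$ at $\theta=0$ and $V_0=V$ at $\theta=L$. At some $\theta$, therefore, $V_0=V_1=V$. Both suprema are attained by Proposition 4.1, and (4.6) gives (ii). ∎

In these samples half of the switches have the pattern $(-,-,+,+)$. So no solution of (1.2) is of one sign at the observations. The constraint under which MTT proved uniqueness excludes all of them.

**COROLLARY 5.1.** *Consider the second penalty of Good and Gaskins, with weights $\alpha_N\ge0$ and $\beta_N>0$.*

(i) *If $\alpha_N^2\ge4N\beta_N$, then for every sample of size $N$ the root estimate is unique and equals the maximum penalized likelihood estimate.*

(ii) *If the weights are rational and computable in time polynomial in $N$, and $\alpha_N^2/(4N\beta_N)\to\tau<1$, then both conclusions of Theorem 5.1 hold. In particular they hold for all fixed rational $\alpha\ge0$ and $\beta>0$.*

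PROOF. Part (i) follows from Lemma 1.1 and Theorem 3.1. Dividing the observations by $b>0$ and replacing $a_j$ by $b^{-2j}a_j$ only rescales the estimates, and leaves $p(f)$ unchanged. Choose rational $b_N$ with $b_N^4\sim\beta_N/N$. The new weights converge to $(2\tau^{1/2},1)$, so Lemma 1.1 and Theorem 5.1 give (ii). ∎

## 6. The second penalty of Good and Gaskins with integer data

The samples of Section 5 are specified to many digits. For the pure second derivative penalty we now replace those digits by repeated observations at integer points.

Let $\alpha=0$ and $\beta=N/2$, so that $\psi(\xi)=\xi^4/2$. Put

$$\omega=\pi/4,\qquad\lambda=2\omega^4=0.7610\ldots,\qquad\rho=e^{-\pi}.$$

For $t\ge0$,

$$K(t)=K(0)e^{-\omega t}(\cos\omega t+\sin\omega t),\qquad\lambda M(t)=\tfrac34K(t)+\tfrac12K(0)\,\omega t\,e^{-\omega t}\sin\omega t .$$

Thus $\mu=3/(4\lambda)=0.9855\ldots$. For integers $j\ge0$,

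$$K(4j)=K(0)(-\rho)^j,\qquad K(4j+3)=0,\qquad M(4j+3)=\tfrac14\kappa K(0)(4j+3)(-\rho)^j, \tag{6.1}$$

where $\kappa=2^{1/2}\omega e^{-3\pi/4}/\lambda$, so that $3\kappa=0.4150\ldots$.

Consider the block with $Q$ observations at $-3$ and $Q_j\ge1$ observations at $4j$, for $j=0,\dots,l$, where $Q_0=Q$. Mark the two patterns that have sign $(-1)^j$ at $4j$ and either sign at $-3$.

By (6.1), equations (2.2) at $-3$ decouple from the rest. The two marked patterns therefore have exactly the same value, whatever the multiplicities.

Write the sum of the coefficients at $4j$ as $(-1)^jv_jK(0)^{-1/2}$. The positive numbers $v_j$ are determined by

$$v_jz_j=Q_j,\qquad z_j=\sum_i\rho^{|i-j|}v_i. \tag{6.2}$$

The sum of the coefficients at $-3$ is $\pm(Q/K(0))^{1/2}$. So the two masses differ by

$$\kappa Q^{1/2}\Gamma,\qquad\text{where}\quad\Gamma=\sum_j(4j+3)\rho^jv_j. \tag{6.3}$$

**LEMMA 6.1.** *Let $Q=l^5$ and $|\Gamma^*-3Q^{1/2}-12|\le6$. In time polynomial in $l$, using approximations to $\Gamma^*$, one can choose $Q_1,\dots,Q_l$ so that*

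$$|\Gamma-\Gamma^*|\le6(4l+3)\rho^l .$$

*As $l\to\infty$, the block has size $(2+o(1))Q$, and its two masses are $(2\mu\pm\frac32\kappa+o(1))Q$. Every unmarked pattern has value at least $c/Q$ below the marked ones, where $c>0$ is a constant.*

PROOF. We add the points $4j$ one at a time. At stage $j$, keep $Q_0,\dots,Q_{j-1}$ fixed and regard $v_j\ge0$ as a real parameter. The equations (6.2) with indices below $j$ determine $v_0,\dots,v_{j-1}$ smoothly, since they say that these numbers minimize the strictly convex function

$$\tfrac12\sum_{i,i'\le j}\rho^{|i-i'|}v_iv_{i'}-\sum_{i<j}Q_i\log v_i. \tag{6.4}$$

At $v_j=0$ we recover the previous stage. A dot will denote differentiation in $v_j$.

*Monotonicity.* The inverse $A$ of the matrix $(\rho^{|i-i'|})_{i,i'\le j}$ is positive definite and tridiagonal, with nonpositive entries off the diagonal. From $v=Az$ and (6.2),

$$(A\dot z)_i+(v_i/z_i)\dot z_i=0\quad(i<j),\qquad(A\dot z)_j=1 .$$

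A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence $\dot z\ge0$, and so $\dot v_i\le0$ for $i<j$. The inequality $\dot z_0\ge0$ says that $\sum_{i<j}\rho^i|\dot v_i|\le\rho^j$. It follows that

$$4\rho^j\le\dot\Gamma\le(4j+3)\rho^j. \tag{6.5}$$

Also, $Q_j=v_jz_j$ has derivative at least $z_j\ge v_j$. Increasing $Q_j$ by one therefore increases $v_j$ by less than $2$. It increases $\Gamma$ by less than $b_j=2(4j+3)\rho^j$.

*Choice of multiplicities.* We arrange that after stage $j$

$$b_j\le\Gamma^*-\Gamma\le3b_j. \tag{6.6}$$

This holds at stage $0$, where $\Gamma=3Q^{1/2}$ and $b_0=6$. At the start of stage $j$ the remainder $\Gamma^*-\Gamma$ is at least $b_{j-1}>3b_j$. As $Q_j$ runs through the integers, the remainder decreases to $-\infty$ in steps smaller than $b_j$. Some $Q_j\ge1$ thus puts it in $[\frac32b_j,\frac52b_j]$. Approximate evaluation suffices to find a $Q_j\ge1$ satisfying (6.6).

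By (6.5), the chosen $v_j$ is at most $3b_{j-1}/(4\rho^j)=O(j)$, and later stages only decrease it. Likewise $v_0\le Q^{1/2}$. Hence

$$z_j=O(Q^{1/2}),\qquad v_j\ge1/z_j\ge cQ^{-1/2},\qquad Q_j=O(lQ^{1/2})\quad(j\ge1).$$

Only polynomially many multiplicities need be tried. Each trial minimizes a function of the form (6.4) over a box on which its Hessian has polynomially bounded condition number. Projected gradient descent does this to $O(l)$ digits in polynomial time.

*Size, masses and gap.* The observations beyond $0$ number $O(l^2Q^{1/2})=o(Q)$. Equation (6.2) gives $v_0=Q^{1/2}+O(1)$, and $\sum_{j\ge1}v_j=O(l^2)=o(Q^{1/2})$. The masses are thus those of the block with $l=0$, up to $o(Q)$.

An unmarked pattern fails to alternate between some $4j$ and $4j+4$. Apply (2.3) with the coefficients of a marked pattern, changing their signs to match the unmarked one. By (6.1), this lowers $\|U\|_\lambda^2$ by at least $4\rho v_jv_{j+1}\ge c/Q$. ∎

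**THEOREM 6.1.** *Let $\alpha=0$ and $\beta=N/2$, and consider samples of $N$ integers in $[-N^2,N^2]$. It is NP-hard to distinguish those for which every root estimate has $p(f)>0.54$ from those for which every root estimate has $p(f)<0.46$. This is so even under the promise that root estimates exist and one of the two cases holds.*

PROOF. Given a subset sum instance, take $h=O(k^2)$ sufficiently large, and define $n$, $\Lambda$ and $\delta$ as in Section 4. Put

$$\theta=0,\qquad l=\lceil\log(1/\delta)\rceil,\qquad Q=l^5,\qquad\Delta=\kappa Q^{1/2}(3Q^{1/2}+12).$$

*Switches.* We have $\rho^l\le\delta^\pi$, $\delta\le1/n$ and $\delta|\Lambda_j|\le1/n$. Lemma 6.1 and (6.3) therefore give switches satisfying (4.4), (A1) and (A2).

*Fillers.* We use single points and pairs at the distances $t_j=4j+2$. By (2.4), the best pattern of such a pair has mass $2\mu+\epsilon_j$, where

$$\epsilon_j=\frac{\omega t_j}{\lambda(e^{\omega t_j}+1)},\qquad\epsilon_0=0.3552\ldots,\qquad\epsilon_j<24\,\epsilon_{j+1}.$$

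Its other pattern is worse by at least $4e^{-\omega t_j}$. Let $j_0$ be the first index with $\epsilon_{j_0}\le\delta/4$. For small $\delta$ we have $j_0\le l$, and all pairs with $j\le j_0$ satisfy (A2).

Begin with the switches and $46j_0$ single points. At this stage $r(0)$ falls short of its target in (4.5) by $(2(1-\mu)+o(1))nQ$.

Adding a pair at distance $2$ increases $r(0)$ by $\epsilon_0-2(1-\mu)=0.3263\ldots$. Add such pairs until the shortfall lies in $[0,\epsilon_0]$.

Next, joining two of the single points into a pair at distance $t_j$ leaves $N$ unchanged and increases $r(0)$ by $\epsilon_j$. Do this greedily for $j=1,\dots,j_0$. At most $23$ pairs are needed for each $j$, and the shortfall falls below $\delta/4$. With arithmetic carried to $O(l)$ digits, (4.5) holds.

*The sample.* Divide the pairs at distance $2$ as evenly as possible between the two sides, and place all blocks at integer positions with gaps $O(R)$. Proposition 4.2 now applies, with

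$$\frac N{nQ}\to2+\frac{4(1-\mu)}{\epsilon_0-2(1-\mu)}=2.177\ldots,\qquad\frac{h\Delta}{2N}\to\frac{3\kappa}{4\times2.177\ldots}=0.047\ldots.$$

By (4.6), $p(f)>0.54$ if the instance is solvable, and $p(f)<0.46$ if it is not.

The size $N=O(nl^5)$ is polynomial in the length of the instance. There are at most $N$ blocks, and every block and gap has length $O(l+\log N)=o(N)$. So the observations lie in $[-N^2,N^2]$, and the reduction is complete. ∎

## REFERENCES

[1] AGARWAL, R., CHEN, Z. and SARMA, S. V. (2015). Nonparametric estimation of band-limited probability density functions. arXiv:1503.06236.

[2] DE MONTRICHER, G. F., TAPIA, R. A. and THOMPSON, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* **3** 1329–1348.

[3] EGGERMONT, P. P. B. and LARICCIA, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* **27** 1600–1615.

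[4] GOOD, I. J. and GASKINS, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58** 255–277.

[5] KARP, R. M. (1972). Reducibility among combinatorial problems. *Complexity of Computer Computations* (R. E. Miller and J. W. Thatcher, eds.) 85–103. Plenum, New York.

[6] KLONIAS, V. K. (1984). On a class of nonparametric density and regression estimators. *Ann. Statist.* **12** 1263–1284.

[7] KOZDOBA, M., PERETS, B. and MANNOR, S. (2023). Sobolev space regularised pre density models. arXiv:2307.13763.

[8] MEIBURG, A. (2021). Inapproximability of positive semidefinite permanents and quantum state tomography. arXiv:2111.03142.

[9] SAHNI, S. (1974). Computationally related problems. *SIAM J. Comput.* **3** 262–279.

[10] SCHUMAKER, L. L. (1981). *Spline Functions: Basic Theory.* Wiley, New York.
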